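# THE EXTENSIVE $p$-MEDIAN PROBLEM WITH RADII ON NETWORKS: A RANDOMIZED APPROXIMATION-PRESERVING REDUCTION TO THE $p$-MEDIAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate at most $p$ ball-shaped facilities on a network, each with its own radius, so as to minimize a conic combination of the sum of the radii and the weighted distances from the vertices to the balls. For every fixed $\varepsilon>0$, we give a randomized polynomial-time reduction to the classical $p$-median problem that loses a factor of only $1+\varepsilon$ and opens no additional facility. For polynomially bounded integer weights, this has two consequences. First, a recent preprint on the $p$-median problem yields the ratio $1+2/e+\varepsilon$ on general networks. The previous ratio was $13.5+\varepsilon$, and any ratio below $1+2/e$ is NP-hard to achieve when the candidate centers are prescribed. Second, there are randomized approximation schemes on metrics of bounded doubling dimension and, when all vertices or all points are candidates, on networks excluding a fixed minor. For arbitrary weights we also give a finite dominating set and an exact polynomial algorithm on trees, answering a question of Nhan, Hung and Nguyen.

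**Keywords:** extensive facility, median problem, sum of radii, approximation algorithm, planar network.

**Mathematics Subject Classification:** 90B80, 90C35, 68W25.

## 1. INTRODUCTION

### 1.1. LITERATURE REVIEW

The $p$-median problem asks for $p$ points of a network with the least total weighted distance to the demand. It is NP-hard [10] and polynomially solvable on trees [17]. It has approximation schemes on minor-free graphs [4] and on doubling metrics [2]. On general metrics with prescribed candidate centers, any ratio below $1+2/e$ is NP-hard to achieve (see [8, 15]). Cohen-Addad *et al.* [3] obtained the ratio $2+\varepsilon$, and a recent preprint [15] reaches $1+2/e+\varepsilon$.

Facilities too large to be treated as points are called *extensive*; see the survey of Puerto *et al.* [16]. Nhan, Hung and Nguyen [14] studied one ball-shaped facility whose radius is bought at a linear price. They proposed the multi-facility problem for further research, and asked whether it has a finite dominating set on general graphs and a polynomial algorithm on trees.

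The discrete unweighted version of this problem was introduced by Herold, Kipouridis and Spoerhase [7] under the name *ball $k$-median*. They showed that it is equivalent to clustering in which each cluster pays its $\ell$ largest distances, and gave a $(13.5+\varepsilon)$-approximation. We know of no better published ratio.

When radii are expensive, the problem is the $p$-median problem. When they are cheap, it is the minimum sum of radii problem. For the latter, Charikar and Panigrahy [1] gave a constant ratio, Gibson *et al.* [5] a quasi-polynomial approximation scheme, and Grandoni, Gupta and Yadav [6] recently a polynomial one.

In this paper we show that, for all prices, the radii cost only a factor $1+\varepsilon$ beyond the approximation ratio of the $p$-median problem. The closest earlier work in method is [6]. Our admissible facilities, shifted levels and packing bound are counterparts of the certified balls, random thresholds and packing argument used there.

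Two further difficulties arise here. Vertices outside the balls may travel distances of any scale. Moreover, the bound $p$ must be met without rounding a Lagrangian solution, since such rounding loses a constant factor for medians. We therefore free some centers in advance and spend them on repairs, an idea used for point facilities in [2, 4].

### 1.2. PROBLEM SETTING

Let $G=(V,E)$ be a connected graph with positive rational edge lengths $\ell_e$ and rational vertex weights $w_v\ge0$. Let $A(G)$ be the set of all points of $G$ and $d$ the shortest-path distance. We write $W(S):=\sum_{v\in S}w_v$ and $t^+:=\max\{t,0\}$. The set $Q$ of candidate centers is either $A(G)$, as in [14], or a prescribed nonempty subset of $V$.

A *facility* $B(x,r)$ has a center $x\in Q$ and a radius $r\geq0$. Its distance from $v$ is
$$d(v,B(x,r)):=(d(v,x)-r)^+.$$
We say that $B(x',r')$ *dominates* $B(x,r)$ if $d(x,x')+r\le r'$. It is then at least as close to every vertex.

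For a family $\mathcal B$ of facilities, let $r(\mathcal B)$ be the sum of the radii and $d(v,\mathcal B)$ the distance to a nearest member. Given $\alpha,\beta>0$ and $1\le p\le |V|$, the *extensive $p$-median problem with radii* is to minimize
$$F(\mathcal B):=\alpha\, r(\mathcal B)+\beta\sum_{v\in V}w_v\,d(v,\mathcal B)\qquad\text{subject to }1\le|\mathcal B|\le p. \tag{1.1}$$
We denote the optimal value by $\mathrm{OPT}$. The numbers $p,\alpha,\beta$ are part of the input.

Our subroutine is the *median problem with penalties*. Given $S\subseteq V$, an integer $q\ge 0$ and a 1-Lipschitz function $\pi\ge0$ on $V$, it asks to minimize
$$\sum_{v\in S}w_v\min\{\pi(v),d(v,X)\}\qquad\text{subject to }X\subseteq Q,\ |X|\le q. \tag{1.2}$$
This is a classical median problem on a graph with one more vertex (Lemma 2.2).

Section 2 proves the main result, Theorem 2.13: a $\gamma$-approximation for (1.2) gives a randomized $(1+\varepsilon)\gamma$-approximation for (1.1). Section 3 treats minor-free, doubling and tree networks.

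## 2. ON GENERAL GRAPHS

We shall build a hierarchy of cells such that a nearly optimal solution needs only a bounded number of balls in each cell. These balls can be enumerated, and all remaining centers are chosen by the subroutine (1.2).

### 2.1. A FINITE DOMINATING SET

**Proposition 2.1.** *Let $Q=A(G)$. Some optimal solution has each center at a vertex or on an edge $e=(a,b)$ at distance*
$$\tfrac12\big(d(u,b)+\ell_e-d(v,a)\big),\qquad u,v\in V,$$
*from $a$ along $e$. For any $Q$, each radius can be taken from $\{0\}\cup\{d(x,v):v\in V\}$, where $x$ is the center.*

*Proof.* Consider a facility of an optimal solution with center at position $s$ on $e$. Fix the vertices that it serves and the end of $e$ through which each of them travels. The length $t_v(s)$ of the route of $v$ is $d(v,a)+s$ or $d(v,b)+\ell_e-s$.

The function $\alpha r+\beta\sum_v w_v(t_v(s)-r)^+$ bounds the cost of serving these vertices from above, with equality at the given solution. It is convex and piecewise linear on $[0,\ell_e]\times[0,\infty)$. Hence it attains its minimum at an intersection of two of the lines $s=0$, $s=\ell_e$, $r=0$, $r=t_v(s)$. If $0<s<\ell_e$, these are a rising and a falling line $r=t_v(s)$, which gives the stated position. Minimizing over $r$ alone proves the last claim. □

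We make these $O(|E||V|^2)$ points vertices of weight zero. Thus $Q\subseteq V$ from now on, and $B(x,r)$ also denotes the set of vertices within distance $r$ of $x$.

**Lemma 2.2.** *Problem (1.2) reduces, with no loss in the ratio, to the classical $(q+1)$-median problem on $G$ with one added vertex.*

*Proof.* Set the weights outside $S$ to zero. Add a candidate $z$ of weight $W(S)$ and join it to each $v$ by an edge of length $\pi(v)$, contracting edges of length zero. As $\pi$ is 1-Lipschitz, the median cost of $X\cup\{z\}$ equals (1.2). In any solution, moving the center nearest to $z$ onto $z$ saves at least as much at $z$ as it loses on $S$. □

Replacing $w$ by $\beta w/\alpha$, we assume $\alpha=\beta=1$. The case $\mathrm{OPT}=0$ is trivial. Otherwise we try polynomially many powers of two, and so may assume that we know a number $U$ with $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$.

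Let $1/\varepsilon\geq100$ be an integer exceeding a suitable absolute constant. Let $T$ be an integer that is sufficiently large in terms of $\varepsilon$, and put $\eta:=2^{-T}/(22T)$. Constants hidden by $O(\cdot)$ are absolute.

### 2.2. HIERARCHIES AND PLANS

A *hierarchy* is a rooted tree of vertex sets, called *cells*, with root $V$. Each cell $Z$ has a *site* $y_Z\in Q$ and a *size* $R_Z>0$ with $Z\subseteq B(y_Z,R_Z)$. The children of $Z$ are disjoint subsets of $Z$, which need not exhaust $Z$. For every child $Z'$ we require that $B(y_Z,R_Z)$ dominates $B(y_{Z'},R_{Z'})$. The root always gets an arbitrary site and a sufficiently large size.

A *plan* gives each cell $Z$ a set $X_Z\subseteq Q$ of *plain centers* and a family $\mathcal B_Z$ of facilities centered in $B(y_Z,R_Z)$, called its *balls*. A child $Z'$ of $Z$ is *covered* if a ball of $Z$ dominates $B(y_{Z'},R_{Z'})$. A cell is *active* if neither it nor any ancestor is covered. Put
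$$\pi_Z(v):=\min\Big\{d(v,\mathcal B_Z),\ \min_{Z'}\big(d(v,y_{Z'})+2R_{Z'}\big)\Big\},$$
where $Z'$ ranges over $Z$ and its children.

Let $Z$ be the lowest cell containing $v$. The *charge* of $v$ is $c(v):=\min\{\pi_Z(v),d(v,X_Z)\}$ if $Z$ is active, and $c(v):=0$ otherwise. Thus
$$c(v)\le 3R_{Z'}\quad\text{for every cell }Z'\text{ containing }v. \tag{2.1}$$
The *cost* of the plan is $\sum_{Z\text{ active}}r(\mathcal B_Z)+\sum_vw_vc(v)$. Its *count* is the value at the root of
$$n(Z):=\max\Big\{1,\ |\mathcal B_Z|+|X_Z|+\sum_{Z'\text{ uncovered child of }Z}n(Z')\Big\}.$$

**Proposition 2.3.** *Let $M$ be a constant. Suppose that a given hierarchy has a plan of count at most $p$ and cost $C\le2U$, with at most $M$ balls in each active cell. With polynomially many steps and calls to a $\gamma$-approximation for (1.2), one finds a feasible solution of value at most $\gamma(C+\varepsilon U)$.*

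*Proof.* Round the radii up to multiples of $\varepsilon U/p$. This adds at most $\varepsilon U$ to the cost, does not raise the count, and leaves $O(p/\varepsilon)$ possible radii.

Going up the tree, we compute for each $Z$ and $1\le t\le p$ a plan for the subtree of $Z$ of count at most $t$. Its cost will be within a factor $\gamma$ of every rounded plan of count at most $t$ with at most $M$ balls per active cell. We try all families $\mathcal B_Z$. Each determines $\pi_Z$ and the uncovered children. The cost then splits into $r(\mathcal B_Z)$, one term for each uncovered child, and an instance of (1.2) on the vertices whose lowest cell is $Z$. We call the subroutine for each $q\le p$ and distribute the count by the knapsack recursion. The factor $\gamma$ follows by induction.

Now take the plan found at the root. If an active cell has no ball, no child and no plain center within $2R_Z$ of its site, replace $X_Z$ by $\{y_Z\}$. This raises neither the count nor any charge. Open the balls and plain centers of all active cells, the latter with radius zero. By induction, every active cell $Z$ has an open center within $2R_Z$ of its site. Every covered child of an active cell lies, together with its site, in an open ball. Hence each $v$ is within distance $c(v)$ of an open facility. □

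### 2.3. A SPARSE SOLUTION

A *clustering* is a feasible family of facilities $B(x,r_x)$ with distinct centers, together with a partition of $V$ into clusters $C_x$. The cluster of $x$ costs $r_x+\sum_{v\in C_x}w_vd(v,B(x,r_x))$, and the cost of the clustering is the sum of these amounts. A clustering is *$\lambda$-sparse* if:

- (S1) $\min\{1,W(C_x)\}\,d(x,x')>\lambda$ for all distinct centers $x,x'$;
- (S2) whenever $m+1\ge2$ centers form a set of diameter $R\le\varepsilon U$, we have $m<R/\lambda$.

**Proposition 2.4.** *There are $\lambda=2^{-i}\eta U$ with $0\le i\le\lceil\log_2p\rceil$ and a $\lambda$-sparse clustering $\mathcal B_1$ of cost at most $\mathrm{OPT}+2\varepsilon U$, with center set $X_1$, such that*
$$\lambda=\eta U\qquad\text{or}\qquad |X_1|\le p-\frac{\varepsilon U}{2\lambda}.$$

*Proof.* If (S1) fails, merge $C_x$ into $C_{x'}$ and close $x$. Keep the radius $r_{x'}$ if $W(C_x)<1$, and use $\max\{r_x,r_{x'}\}+d(x,x')$ otherwise. The cost grows by at most $\min\{1,W(C_x)\}d(x,x')$.

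If (S2) fails, merge the $m+1$ clusters at one of their centers, using their largest radius plus $R$. The cost grows by at most $R$.

Call these upper bounds the *prices* of the merges. For $\lambda\le\eta U$, a price is at most $\varepsilon U$, and at most $\lambda$ per closed center. A merge only deletes centers and enlarges clusters, so it preserves any sparsity already achieved.

Start from an optimal solution and run through the listed values of $\lambda$ in increasing order, merging as long as possible for each. Stop as soon as the total price reaches $\varepsilon U$; it is then at most $2\varepsilon U$. If we never stop, the result is $\eta U$-sparse. We cannot stop at the first value, where the total price is at most $\eta U$. If we stop at a later value $2\lambda$, the clustering is $\lambda$-sparse and at least $\varepsilon U/(2\lambda)$ centers have been closed. □

In the first alternative the centers are far apart, and one layer of cells suffices.

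**Proposition 2.5.** *If $\lambda=\eta U$, one can list in polynomial time a set of hierarchies, one of which has a plan of count at most $p$ and cost at most $\mathrm{OPT}+O(\varepsilon U)$. The number of balls per cell is bounded in terms of $\varepsilon$.*

*Proof.* For a number $D$, call a facility of $\mathcal B_1$ *big* if its radius is at least $D$, and *small* otherwise. Call $v$ *distant* if $d(v,\mathcal B_1)\ge D$. Consider the values $D=2^{-i}\lambda/100$ with $1\le i\le1/\varepsilon$. Those not exceeding a number $t$ have sum at most $2t$. Hence one of them satisfies
$$D\cdot\big(\#\{\text{big facilities}\}+W(\{\text{distant vertices}\})\big)\le4\varepsilon U. \tag{2.2}$$

Let $Y$ be a maximal set of points $y\in Q$ with $W(B(y,2D))\ge1$ and pairwise distances above $20D$. Call $y\in Y$ *exceptional* if $d(y,\mathcal B_1)>3D$. All of $B(y,2D)$ is then distant, so there are at most $4\varepsilon U/D$ exceptional points. This is a constant, and we enumerate $D$ and the exceptional set. The children of the root are the sets $B(y,10D)$ for the other $y\in Y$, with site $y$ and size $10D$.

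Give the big facilities to the root, with radii increased by $30D$. They cover every cell whose site is within $3D$ of a big facility. Every other site has a small facility centered within $4D$, which becomes the ball of its cell. Of the remaining facilities, those centered within $20D$ of an exceptional point become balls of the root, and the rest become plain centers of the root. By (S1), centers are more than $100D$ apart, so the root has boundedly many balls. The count is at most $p$.

Every vertex has $c(v)\le d(v,\mathcal B_1)+30D$, by (2.1) and the definition of $\pi_Z$. So by (2.2) the distant vertices and the enlarged radii add $O(\varepsilon U)$.

Let $v$ be a vertex that is not distant, and let $B(x,r)$ be a nearest facility of $\mathcal B_1$. If this facility is big, its enlargement contains $v$ and covers any child containing $v$, so $c(v)=0$. Suppose it is small, so that $d(v,x)<2D$. If $v$ lies in an uncovered child, the ball of that child is $B(x,r)$, since centers are far apart. Hence $c(v)\le d(v,\mathcal B_1)$, unless $v$ lies in no child and $x$ is a plain center of the root.

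In that remaining situation, if $W(B(x,2D))<1$, all such vertices together lose at most the saved radius $r$. Otherwise $x$ is within $20D$ of a non-exceptional $y\in Y$. A facility within $3D$ of $y$ cannot be small, for it would be $B(x,r)$ and $v$ would lie in the cell of $y$. So $v$ is within $25D$ of a big facility, and $c(v)=0$. □

In Sections 2.4–2.6 we assume the second alternative of Proposition 2.4.

### 2.4. A REFERENCE SOLUTION

Put $\mu:=\lambda/\varepsilon^2$. For $S\subseteq V$ let
$$\Phi(S):=\min_{\mathcal B\neq\emptyset}\Big(\mu|\mathcal B|+r(\mathcal B)+\sum_{v\in S}w_vd(v,\mathcal B)\Big).$$
This function is monotone in $S$. The next lemma is the primal-dual method of [1, 7, 9]. We include the proof because our vertices are weighted.

**Lemma 2.6.** *If $W(S)>0$, a number $\tilde\Phi(S)\in[\Phi(S),6\Phi(S)]$ can be computed in polynomial time.*

*Proof.* Ignore vertices of weight zero and use the radii of Proposition 2.1. Raise variables $u_v$, $v\in S$, uniformly from zero. A facility $B$ of radius $r$ is *paid* once $\sum_vw_v(u_v-d(v,B))^+=\mu+r$. Freeze $u_v$ as soon as $u_v\ge d(v,B)$ for a paid $B$. No facility is ever overpaid, so finally $\sum_v w_vu_v\le\Phi(S)$.

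Scan the paid facilities by nonincreasing radius. Select each one that shares no positive contributor with a facility already selected. Then triple the selected radii. The first two terms of the objective total at most $3\sum_v w_vu_v$.

Suppose that $v$ was frozen by an unselected $B(x,r)$. This facility shares a contributor $z$ with a selected $B(x',r')$, where $r'\ge r$. The value $u_z$ is at most the time at which $B(x,r)$ was paid, so $u_z\le u_v$. Therefore $d(v,x')\le3u_v+3r'$. Thus the last term is also at most $3\sum_v w_vu_v$. □

Call $B(x,r)$ *admissible* if $r=0$, or if
$$W(B(x,r/\varepsilon))\ge1\quad\text{and}\quad\Phi(B(x,r/\varepsilon))\ge r/120 .$$
Put $\kappa_B:=1$ for admissible $B$ and $\kappa_B:=1+2\varepsilon$ otherwise. Among all families whose centers include $X_1$, let $\mathcal B_2$ minimize
$$\Psi(\mathcal B):=\mu(|\mathcal B|-|X_1|)+r(\mathcal B)+\sum_vw_v\min_{B\in\mathcal B}\kappa_B\,d(v,B).$$
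The minimum exists, because the admissible radii at each center form a closed set.

Every facility $B(x,r)$ of $\mathcal B_2$ is admissible. Indeed, suppose not, and set its radius to zero. This saves $r$ and harms no vertex outside $S=B(x,r/\varepsilon)$. If $W(S)<1$, the vertices of $S$ lose less than $r$ in total. Otherwise we serve them by an optimal family for $\Phi(S)$, at a cost of at most $(1+2\varepsilon)r/120$. Either way $\Psi$ decreases, a contradiction.

It follows that the centers of $\mathcal B_2$ are distinct, since a dominated concentric facility could be deleted. Multiply all radii of $\mathcal B_2$ by $1+\varepsilon$, and then delete every facility dominated by another. Call the result $\mathcal B_3$. From $\Psi(\mathcal B_2)\le(1+2\varepsilon)F(\mathcal B_1)$ we get
$$F(\mathcal B_2),\,F(\mathcal B_3)\le\mathrm{OPT}+6\varepsilon U,\qquad|\mathcal B_2|-|X_1|\le2\varepsilon^2U/\lambda. \tag{2.3}$$
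The families $\mathcal B_1,\mathcal B_2,\mathcal B_3$ are used only in the analysis.

Next we choose representatives of the demand, following Mettu and Plaxton [12]. Put $\nu:=\varepsilon^2\lambda/16$. For $y\in Q$, let $\rho(y)$ be the least $t$ with $t\,W(B(y,t))\ge\nu$. The function $\rho$ is 1-Lipschitz. Scan $Q$ by nondecreasing $\rho$, and make $y$ an *anchor* if no earlier anchor lies within $4\rho(y)$.

For $z\in V$, fix a nearest anchor $f(z)$ and put $\delta(z):=d(z,f(z))$. For $y\in Q$ we have
$$\delta(y)\le4\rho(y),\qquad\text{and hence}\qquad\delta(y)\,W(B(y,\delta(y)/8))\le8\nu. \tag{2.4}$$
The *core* of an anchor $f$ is $B(f,2\rho(f))$. Distinct anchors $f,f'$ are more than $4\max\{\rho(f),\rho(f')\}$ apart. So cores are disjoint, and $f(z)=f$ on the core of $f$.

If $d(f,\mathcal B)\ge\frac54\rho(f)$, the vertices of $B(f,\rho(f))$ contribute at least $\nu/4$ to $F(\mathcal B)$. Therefore, for every $\mathcal B$,
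$$\#\{\text{anchors }f:\ d(f,\mathcal B)\ge\tfrac54\rho(f)\}\le4F(\mathcal B)/\nu. \tag{2.5}$$

For $z\in V$, fix a nearest facility $B(x_z,r_z)$ of $\mathcal B_3$ and put
$$o_z:=d(z,\mathcal B_3),\qquad t_z:=2(o_z+\delta(z)).$$
Call $z$ *near* if $d(z,x_z)\le r_z/\varepsilon$. Otherwise $d(z,x_z)\le(1+2\varepsilon)o_z$. In that case, call $z$ *attached* if $z$ and $x_z$ lie in a common core, and *remote* if they do not. Finally, let $I$ be the set of centers of those $B(x,r)\in\mathcal B_3$ for which
$$\delta(x)>\tfrac32\rho(f(x))\quad\text{and}\quad r\le\varepsilon\delta(x)/8 .$$

The next lemma lets us pay for repairs out of $U$ rather than $\lambda p$, which may be far larger.

**Lemma 2.7.** *Both $|I|$ and the number of remote anchors are $O(U/\nu)$. Moreover, $\sum_{z\text{ remote}}w_zt_z=O(U)$.*

*Proof.* To bound $|I|$, by (2.3) it suffices to count the points $x\in I\cap X_1$. Write $\delta=\delta(x)$.

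*Case 1. Another point of $X_1$ lies within $\delta/\varepsilon^2$ of $x$.* By (S1), $\min\{1,W(C_x)\}>16\nu/\delta$. By (2.4), the cluster $C_x$ of $\mathcal B_1$ has weight at least $8\nu/\delta$ outside $B(x,\delta/8)$. As $8\nu/\delta\le1$, this cluster costs at least $\nu$, whatever its radius. There are at most $2U/\nu$ such points.

*Case 2. Case 1 fails, but a center of $\mathcal B_2$ outside $X_1$ lies within $\delta/(2\varepsilon^2)$ of $x$.* Two such points cannot share that center, since the one with larger $\delta$ would fall under Case 1. So (2.3) bounds their number.

*Case 3. No other center of $\mathcal B_2$ lies within $\delta/(2\varepsilon^2)$ of $x$.* Suppose that another facility of $\mathcal B_2$ were within $3\delta$ of $x$. Its radius $r'$ would satisfy $\varepsilon r'\ge\delta/(2\varepsilon)-3\varepsilon\delta\ge4\delta$, and $x$ would have been deleted in forming $\mathcal B_3$. Hence
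$$d(f(x),\mathcal B_2)\ge(1-\varepsilon/8)\delta\ge\tfrac54\rho(f(x)).$$
The map $x\mapsto f(x)$ is injective on the points of this case, so (2.5) bounds their number.

A remote anchor $f$ has $d(f,x_f)>2\rho(f)$, and thus $o_f\ge\frac54\rho(f)$. Again (2.5) applies.

Let $z$ be remote and $x=x_z$. If $d(z,x)\ge\delta(x)/8$, then $\delta(z)\le9d(z,x)\le18o_z$. Otherwise $r_z<\varepsilon\delta(x)/8$. Then $x\in I$, since otherwise $z$ and $x$ would both lie in the core of $f(x)$. By (2.4), the vertices of this second kind contribute at most $9\nu|I|$ to $\sum w_z\delta(z)$. The last claim follows. □

### 2.5. A RANDOM HIERARCHY

Choose $\xi$ uniformly from $\{0,\dots,T-1\}$ and put
$$a_j:=2^{jT+\xi}\lambda\quad(j\ge-1),\qquad D_j:=\varepsilon Ta_j\quad(j\ge0),\qquad D_{-1}:=0 .$$
The *level* $j(t)$ of a length $t\geq0$ is the least $j\ge0$ with $t\le a_j$. The level of a facility is the level of its radius. Let $J$ be the largest index with $22D_J\le\varepsilon U$. By the choice of $\eta$ we have $J\ge0$. Define
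$$h(t):=D_{j(t)-1},\qquad\Delta(t):=\frac{20t}{\varepsilon}+130h(t),\qquad\chi(t):=\sum_{i\ge j(t)}2\big(e^{48T\Delta(t)/D_i}-1\big).$$

**Lemma 2.8.** *If $T$ is large enough in terms of $\varepsilon$, then for every $t\geq0$,*
$$\Delta(t)\le\varepsilon D_{j(t)},\qquad h(t)\chi(t)\le\varepsilon t,\qquad\mathbb E\,h(t)\le2\varepsilon t,\qquad\mathbb E\,\chi(t)\le\varepsilon^4\min\{1,t/\lambda\}.$$

*Proof.* Write $j=j(t)$. If $t\le\lambda$, then $j=0$ and $h(t)=0$. If $t>\lambda$, then $jT+\xi-\lceil\log_2(t/\lambda)\rceil$ is uniform on $\{0,\dots,T-1\}$. Summing geometric series gives
$$\mathbb E\,h(t)\le2\varepsilon t,\qquad \mathbb E[t/a_j]\le\tfrac2T\min\{1,t/\lambda\}.$$
Put
$$u:=\frac{48T\Delta(t)}{D_j}=\frac{960\,t}{\varepsilon^2a_j}+6240\,T2^{-T}\mathbf 1_{j\ge1}\le\frac{1000}{\varepsilon^2}.$$
This bound gives the first inequality for large $T$. It also gives $\chi(t)\le Cu$ with $C=4e^{1000/\varepsilon^2}$, and the last inequality follows. Finally, $h(t)\chi(t)\le48CT2^{-T}\Delta(t)$ and $\Delta(t)\le(20/\varepsilon+130\varepsilon T)t$, which give the second. □

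For $0\le j\le J$, let $P_j$ be the set of $y\in Q$ with
$$W(B(y,\varepsilon D_j))\ge1\quad\text{and}\quad\tilde\Phi(B(y,\varepsilon D_j))\ge a_{j-1}/200 .$$
Let $Y'_j$ be a maximal subset of $P_j$ with pairwise distances above $D_j$. A point of $Y'_j$ is *crowded* if more than $4^T$ points of $Y_j'$ lie within $10D_j$ of it. Let $Y_j$ consist of the points of $Y'_j$ that are not crowded.

**Lemma 2.9.** *Let $0\le j\le J$.*

(i) *Every $y\in P_j$ satisfies $o_y\le3\varepsilon D_j$.*

(ii) *If $B(x,r)\in\mathcal B_3$ has level $j$ and $r>0$, then $x$ is within $D_j$ of $Y_j$, or within $13D_j$ of a facility of $\mathcal B_3$ of higher level.*

*Proof.* Part (i). Otherwise, adding $B(y,0)$ to $\mathcal B_2$ saves more than $\varepsilon D_j\ge\mu$ on $B(y,\varepsilon D_j)$ and decreases $\Psi$.

Part (ii). Admissibility in $\mathcal B_2$ gives $x\in P_j$; for $j=0$ we use $\Phi\ge\mu>a_{-1}$. Take $y\in Y'_j$ within $D_j$ of $x$. We may assume that $y$ is crowded.

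Consider any family $\mathcal B$ with the following property:

(∗) no facility of radius above $D_j/10$ is within $12D_j$ of $y$.

For $y'\in Y'_j\cap B(y,10D_j)$, define the *local cost* as the sum of $\mu+r'$ over the facilities $B(x',r')\in\mathcal B$ with $x'\in B(y',D_j/2)$, plus the weighted distances from $B(y',\varepsilon D_j)$ to $\mathcal B$. If $d(y',\mathcal B)>D_j/5$, the local cost is at least $D_j/10$. Otherwise, by (∗), every vertex of $B(y',\varepsilon D_j)$ has its nearest facility centered in $B(y',D_j/2)$. The local cost is then at least $\Phi(B(y',\varepsilon D_j))\ge a_{j-1}/1200$.

The sets $B(y',D_j/2)$ are disjoint, and the local costs total at least
$$4^Ta_{j-1}/1200\ge D_j/\varepsilon^3. \tag{2.6}$$
An optimal family for $\Phi(B(y,12D_j))$ either violates (∗) or pays (2.6). Hence $\Phi(B(y,12D_j))\ge D_j/10$, and the facility $B(y,12D_j)$ is admissible.

Suppose that $\mathcal B_2$ satisfies (∗). Add $B(y,12D_j)$ and delete all old facilities centered in $B(y,11D_j)$, which it dominates. Reopen the deleted centers of $X_1$ with radius zero; by (S2) there are at most $1+22D_j/\lambda$ of them. We save at least (2.6) and spend at most
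$$12D_j+\mu(2+22D_j/\lambda)<D_j/\varepsilon^3 .$$
This contradicts minimality. So $\mathcal B_2$, and hence $\mathcal B_3$, has a facility of radius above $D_j/10>a_j$ within $12D_j$ of $y$. □

We partition the neighborhood of $Y_j$ by exponential clocks, in the spirit of [11, 13].

**Lemma 2.10.** *One can sample a map $\sigma_j:V\to Y_j\cup\{\infty\}$ such that, for $z\in V$ and $y\in Y_j$:*

(a) *if $\sigma_j(z)=y$, then $d(z,y)\le\frac94D_j$;*

(b) *if $d(z,Y_j)\le\frac32D_j$, then $\sigma_j(z)\ne\infty$;*

(c) *if $d(z,y)\le\frac14D_j$, then $\sigma_j(z)=y$;*

(d) *if $S\subseteq V$ has diameter at most $\Delta\le D_j/16$, then $\mathbb E|\sigma_j(S)|\le1+2(e^{48T\Delta/D_j}-1)$.*

*Proof.* Write $D=D_j$. Set $d(z,\infty):=2D$ and $m(z):=\min\{d(z,Y_j),2D\}$. For $y\in Y_j\cup\{\infty\}$ put
$$\phi_y(z):=\Big(\exp\Big(\frac{24T}{D}\big(m(z)+\tfrac D4-d(z,y)\big)\Big)-1\Big)^+ .$$
Draw independent standard exponential variables $E_y$. Let $\sigma_j(z)$ minimize $E_y/\phi_y(z)$ among the $y$ with $\phi_y(z)>0$. Only a $y$ with $d(z,y)<m(z)+D/4$ can be chosen, which proves (a)–(c).

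Let $\overline\phi_y$ and $\underline\phi_y$ be the maximum and minimum of $\phi_y$ on a nonempty $S$, and put $\Sigma:=\sum_y\underline\phi_y$. If $y\in\sigma_j(S)$, then $E_y/\overline\phi_y\le E_{y'}/\underline\phi_{y'}$ for all $y'\ne y$. This event has probability at most $\overline\phi_y/\Sigma$.

Since no point of $Y_j$ is crowded, at most $4^T+1$ indices have $\overline\phi_y>0$. The exponent is $(48T/D)$-Lipschitz in $z$. Hence $\Sigma\ge e^{3T}-1\ge4^T+1$ and $\overline\phi_y+1\le e^{48T\Delta/D}(\underline\phi_y+1)$. Summing over these indices gives
$$\sum_y\overline\phi_y-\Sigma\le2\big(e^{48T\Delta/D}-1\big)\Sigma,$$
which proves (d). □

We now build the hierarchy, using maps $\sigma_j$ that are independent given $\xi$. Each anchor has a *position*, initially the anchor itself. For $j=0,\dots,J$ in turn, and for each $y\in Y_j$, form the cell
$$\{z\in V:\ \delta(z)\le7D_j\text{ and }\sigma_j\text{ maps the position of }f(z)\text{ to }y\}.$$
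It has level $j$, site $y$ and size $10D_j$. After stage $j$, the anchors of this cell take the position $y$.

By (a) and induction, each anchor is within $3D_{j-1}$ of its position before stage $j$. So each cell lies within $10D_j$ of its site. Anchors in a common cell stay together afterwards, so two cells are nested or disjoint. The parent of a cell is the cell of the lowest higher level that contains it, or else the root. A non-root parent of level $j$ has its site within $\frac94D_j$ of the sites of its children. Thus we obtain a hierarchy.

A cell *separates* two vertices if it contains exactly one of them. We need three facts. For the first two, note that $\rho(y)\le\varepsilon D_j$ and $\delta(y)\le4\varepsilon D_j$ for $y\in Y_j$.

- **(C1)** *The cell of level $j$ with site $y$ contains $B(y,4\varepsilon D_j)$.* A vertex $z$ of this set has $\delta(z)\le8\varepsilon D_j$. The position of $f(z)$ is within $13\varepsilon D_j$ of $y$, so (c) applies.
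- **(C2)** *No cell separates two vertices of a core.* An anchor $f$ in a cell of level $j$ has $2\rho(f)\le2(\varepsilon+3)D_j\le7D_j$.
- **(C3)** *If $\delta(z),\delta(z'),d(z,z')\le t$, then, given $\xi$, the probability that a cell of level at least $j(t)$ separates $z$ and $z'$ is at most $\chi(t)$.* Before stage $j(t)$, the positions of $f(z)$ and $f(z')$ are within $3t+6h(t)\le\Delta(t)$ of each other. Until a separation occurs, they either remain unchanged or become equal. Now sum the bound (d) over the stages.

### 2.6. A PLAN OF SMALL COST

Let $B(x,r)\in\mathcal B_3$ have positive radius and level $j$. It is *discarded* if $x$ is within $13D_j$ of a facility of $\mathcal B_3$ of higher level, and *retained* otherwise. For a retained facility put
$$N_x:=B(x,\ r/\varepsilon+30h(r)).$$
Call a remote vertex $z$ *cut* if a cell of level at least $j(t_z)$ separates $z$ and $x_z$. By (C3) and Lemma 2.8, this has probability at most $\varepsilon^4$.

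The plan is as follows.

1. For each retained facility of level $j\le J$, give a copy of $B(x,r+80h(r))$ to every cell of level $j$ that meets $N_x$. If $j>J$, give one copy to the root.
2. Make each center of a facility of radius zero in $\mathcal B_3$, and each cut anchor, a plain center of the lowest cell containing it.

Consider a retained facility of level $j\le J$. By admissibility and (2.4),
$$\delta(x)\le4\max\{r/\varepsilon,\nu\}. \tag{2.7}$$
For $z\in N_x$, both $\delta(z)$ and the distance from $x$ to the position of $f(z)$ before stage $j$ are at most
$$\delta(x)+2r/\varepsilon+63h(r)\le\varepsilon D_j. \tag{2.8}$$
By Lemmas 2.9(ii) and 2.10(a),(b), every vertex of $N_x$ lies in a cell of level $j$ whose site is within $3D_j$ of $x$. In particular, the plan is well defined.

**Lemma 2.11.** *The charges of this plan have the following properties.*

(i) *If no cell of level at least $j$ separates $z$ and $z'$, then $c(z)\le c(z')+d(z,z')+30D_{j-1}$.*

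(ii) *If $B\in\mathcal B_3$ has level $j\ge1$ and $d(z,B)\le30D_{j-1}$, then $c(z)=0$.*

(iii) *If $B=B(x,r)\in\mathcal B_3$ and $d(z,x)\le r/\varepsilon$, then $c(z)\le d(z,B)$. In particular, $c(x)=0$.*

*Proof.* Part (i). Let $Z$ be the lowest cell containing $z$. If $Z$ is inactive there is nothing to prove, and if its level is below $j$ we use (2.1). Otherwise $z'\in Z$. If $Z$ is also the lowest cell of $z'$, both charges are values of one 1-Lipschitz function. If not, $z'$ lies in a child $Z'$ of level below $j$, and $\pi_Z(z)\le d(z,z')+3R_{Z'}$.

Parts (ii) and (iii). We first show that a retained $B=B(x,r)$ satisfies
$$c(z)\le(d(z,B)-30h(r))^+\qquad\text{for }z\in N_x. \tag{2.9}$$
The vertex $z$ lies in a cell $Z$ that holds a copy of $B$. If $Z$ is its lowest cell, (2.9) is immediate. Otherwise $z$ lies in a child of size at most $10h(r)$. If $d(z,B)\le60h(r)$, the copy covers that child and $c(z)=0$. If not, (2.1) gives $c(z)\le30h(r)\le d(z,B)-30h(r)$.

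This proves (ii) and (iii) for retained facilities. For radius zero, (iii) holds by step 2. Now let $B$ be discarded, of level $j$, and let $B'$ be a facility of level $j'>j$ within $13D_j$ of its center. Under the hypothesis of either (ii) or (iii), we have $d(z,B')\le14D_j\le30D_{j'-1}$. Downward induction on the level proves (ii), and (ii) then gives (iii). □

**Proposition 2.12.** *With probability at least $2/3$, the hierarchy has a plan of count at most $p$ and cost at most $\mathrm{OPT}+O(\varepsilon U)$, with at most $M:=50T2^T$ balls in each active cell.*

*Proof.* *The count.* We claim that every active cell $Z$ has a ball, a plain center or a child. Otherwise $c>0$ throughout $Z$. For the root this contradicts Lemma 2.11(iii). Let $Z$ have level $j$ and site $y$. By Lemma 2.9(i), some facility of $\mathcal B_3$ is within $3\varepsilon D_j$ of $y$. If its level exceeds $j$, then $c(y)=0$. Otherwise its center has charge zero and lies in $B(y,4\varepsilon D_j)$. By (C1), both cases are contradictory, and the claim holds. A cell without balls has no covered child, so the count is at most the number of balls and plain centers placed.

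Consider a retained $B(x,r)$ of level at most $J$. If $\delta(x)\le8r/\varepsilon$, the positions in (2.8) form a set of diameter at most $\Delta(r)$. Given $\xi$, the expected number of copies is then at most $1+\chi(r)$.

Otherwise (2.7) gives $\delta(x)\le4\nu$, the level is $0$, and $N_x\subseteq B(x,\delta(x)/8)$. If $x\notin I$, then $N_x$ lies in one core, and there is just one copy by (C2). If $x\in I$, the diameter is at most $\Delta(\lambda)$, and the expected number of copies given $\xi$ is at most $1+\chi(\lambda)$.

Let $s$ be the sum of $|\mathcal B_2|-|X_1|$, the number of copies beyond the first of each facility, and the number of cut anchors. The count is at most $|X_1|+s$. By (2.3) and Lemmas 2.7 and 2.8,
$$\mathbb E\,s\le\frac{2\varepsilon^2U}{\lambda}+\frac{\varepsilon^4r(\mathcal B_3)}{\lambda}+O\Big(\frac{\varepsilon^4U}{\nu}\Big)=O\Big(\frac{\varepsilon^2U}{\lambda}\Big).$$

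*The cost.* By the bounds on copies and Lemma 2.8, the copies of a facility of radius $r$ have total radius exceeding $r$ by $O(\varepsilon r)$ in expectation. Lemma 2.11 and (C2) give
$$c(z)\le\begin{cases}o_z,&z\text{ near},\\(1+2\varepsilon)o_z,&z\text{ attached},\\(1+2\varepsilon)o_z+30h(t_z),&z\text{ remote and not cut}.\end{cases}$$
A cut anchor has charge zero. Hence every anchor $f$ satisfies $c(f)\le t_f+30h(t_f)$.

Let $z$ be cut. We have $t_{f(z)}\le t_z$, and no cell of level at least $j(t_z)$ separates $z$ and $f(z)$. Since $h$ is nondecreasing, Lemma 2.11(i) gives $c(z)\le2t_z+60h(t_z)$.

The numbers $t_z$ do not depend on the random choices. By Lemmas 2.7 and 2.8, the plan therefore costs at most $(1+2\varepsilon)F(\mathcal B_3)+\Xi$, where $\Xi\ge0$ and $\mathbb E\,\Xi=O(\varepsilon U)$. By Markov's inequality, with probability at least $2/3$ we have both
$$s\le\frac{\varepsilon U}{2\lambda}\qquad\text{and}\qquad\Xi=O(\varepsilon U).$$
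The count is then at most $p$, by Proposition 2.4.

*The number of balls.* The balls of the root come from distinct facilities of radius above $a_J>U/(22T2^T)$, so there are fewer than $M$ of them. Go through the other cells from the top down. If an active cell $Z$ of level $j$ has more than $M$ balls, replace its balls and plain centers by the single ball $B(y_Z,10D_j)$. All charges in $Z$ become zero, no other charge changes, and the count does not grow.

For $j\ge1$ the cost does not grow either, since $Ma_{j-1}\ge10D_j$. For $j=0$, (S2) shows that at most $1+20T2^T$ of the replaced balls are centered in $X_1$. So at least $10D_0/\lambda$ of them are centered outside $X_1$. The plan has at most $s$ such balls in all, and these replacements cost at most $\lambda s\le\varepsilon U/2$ together. □

### 2.7. THE ALGORITHM

**Algorithm 1.** Approximates the extensive $p$-median problem with radii.

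> **Input:** An instance of (1.1), a number $\varepsilon$ and a subroutine for (1.2).
>
> 1. Discretize by Proposition 2.1 and scale so that $\alpha=\beta=1$.
> 2. For each trial value of $U$, list the hierarchies of Proposition 2.5.
> 3. For each trial value of $U$ and each $\lambda=2^{-i}\eta U$ with $1\le i\le\lceil\log_2p\rceil$, sample the hierarchy of Section 2.5.
> 4. Run the procedure of Proposition 2.3 on every hierarchy obtained.
>
> **Output:** The best solution found.

**Theorem 2.13.** *Fix $\varepsilon>0$. Suppose that we are given a $\gamma$-approximation algorithm for (1.2) on the network $G$ with its weights and candidates, subdivided as in Proposition 2.1 if $Q=A(G)$. Then a randomized algorithm, using polynomially many steps and calls to it, finds a family $\mathcal B$ of at most $p$ facilities such that, with probability at least $1/2$,*
$$F(\mathcal B)\le(1+\varepsilon)\,\gamma\,\mathrm{OPT}.$$
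*In particular, a $\gamma$-approximation algorithm for the classical weighted median problem suffices.*

*Proof.* Take the correct values of $U$ and $\lambda$. By Propositions 2.4, 2.5 and 2.12, with probability at least $2/3$ one of the hierarchies satisfies the hypothesis of Proposition 2.3 with $C\le(1+O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ gives the bound.

Every step is polynomial for fixed $\varepsilon$. The maps $\sigma_j$ can be sampled with polynomially many bits, up to an exponentially small error in probability. If the subroutine is randomized, we repeat each call and keep the best answer. The last sentence of the theorem follows from Lemma 2.2. □

The median algorithms quoted below are stated for unweighted clients. We therefore apply them to integer weights bounded by a polynomial in the input size. A vertex of weight $w$ is then replaced by $w$ clients, attached as leaves by edges of negligible length. The common scaling of the weights in step 1 does not affect (1.2).

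**Corollary 2.14.** *For polynomially bounded integer weights and every fixed $\varepsilon>0$, problem (1.1) has a randomized polynomial-time $(1+2/e+\varepsilon)$-approximation. With prescribed candidate sets, every constant ratio below $1+2/e$ is NP-hard to achieve.*

*Proof.* The main theorem of [15] gives a polynomial-time $(1+2/e+\varepsilon)$-approximation for the median problem on finite rational metrics with specified candidates, opening no additional center. Apply Theorem 2.13. For the lower bound take $\alpha\ge\beta W(V)$. Positive radii then bring no gain, so (1.1) is the $p$-median problem and its hardness [8, 15] applies. □

Using [3] in place of the preprint [15] gives the ratio $2+\varepsilon$. By [7, Lemma 3.1], the same ratios hold for minimizing the sum, over all clusters, of the $\ell$ largest distances in the cluster, with $\ell$ part of the input.

## 3. ON MINOR-FREE, DOUBLING AND TREE NETWORKS

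The reduction calls its subroutine on the original metric, so it benefits from any structure that the network has.

**Theorem 3.1.** *For polynomially bounded integer weights, problem (1.1) has a randomized polynomial-time approximation scheme in each of the following cases.*

(i) *$G$ excludes a fixed minor (for example, $G$ is planar), and $Q=V$ or $Q=A(G)$.*

(ii) *$(V,d)$ has bounded doubling dimension and $Q\subseteq V$.*

*Proof.* Part (i). The graph has no $K_h$ minor for some fixed $h\ge4$. Subdividing edges and attaching leaves preserve this property, and the graph of Lemma 2.2 has no $K_{h+1}$ minor. A center placed at an attached leaf can be moved to its neighbor at negligible cost. By [4, Theorem 1.2], the median problem has a polynomial-time approximation scheme on every nontrivial minor-closed family of edge-weighted graphs. Apply Theorem 2.13.

Part (ii). Problem (1.2) is a prize-collecting median problem. By [2, Theorem 1.4], it has a randomized polynomial-time approximation scheme on metrics of bounded doubling dimension. Apply Theorem 2.13. □

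On trees a standard dynamic program, similar to that of [17], solves the problem exactly. Together with Proposition 2.1, this answers the question in [14].

**Theorem 3.2.** *On trees, problem (1.1) can be solved in polynomial time for arbitrary weights.*

*Proof.* Subdivide the tree as in Proposition 2.1, and let $\mathcal P$ be the resulting polynomial set of candidate facilities. In an optimal solution, assign each $v$ to the facility $B(x,r)$ minimizing $d(v,x)-r$, breaking ties by a fixed order. By the triangle inequality, all vertices on the path from $v$ to $x$ get the same facility. So each facility serves a subtree.

It therefore suffices to find the cheapest partition of the tree into at most $p$ subtrees, each labeled by a member of $\mathcal P$ and paying its radius and distance costs. Root the tree. For each vertex $v$, label $B\in\mathcal P$ and number $q\le p$, compute the least cost of partitioning the subtree below $v$ into $q$ parts so that the part of $v$ has label $B$. Each child either continues this part, without paying the radius again, or starts a new part with its best label. Combining the children one at a time takes $O(|V||\mathcal P|p^2)$ operations in total. □

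## 4. CONCLUSIONS

Up to a factor $1+\varepsilon$ and the use of randomization, the extensive $p$-median problem with radii is exactly as approximable as the classical $p$-median problem. The reduction holds for arbitrary weights. The restriction on weights in Corollary 2.14 and Theorem 3.1 comes only from the form in which the median algorithms are quoted.

The algorithm is not practical, since the exponent of its running time is doubly exponential in $\varepsilon^{-2}$. It remains open whether the reduction can be made deterministic, whether its exponent can be made independent of $\varepsilon$, and which of the nonlinear radius costs allowed in the general model of [14] admit a similar reduction.
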